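# Contextual Bandits with Nonlinear Stage-wise Constraints: Two Thresholds in the Eluder Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual bandits in which, with high probability, every action played must satisfy an unknown nonlinear cost constraint. The best feasible action may then be separated from the known safe action by an infeasible region. We ask whether the eluder dimension decides if such an action can be reached. It does, provided that the cost class, like a star-convex action set, is closed under scaling towards the safe action. Let $d_j$ bound the eluder dimension at scale $2^{-j}$. All classes obeying these bounds admit sublinear regret, against every action that is feasible with a fixed margin, if and only if $\sum_j 1/d_j=\infty$. For convex classes the threshold is $\sum_j j/d_j=\infty$. Neither result assumes differentiability, and the second specializes to Carleman's condition for quasi-analyticity. The regret of our algorithm is the usual eluder bound plus a start-up cost, which we bound from above and below. For eluder dimension $D\log(1/\varepsilon)$, the worst-case start-up cost is doubly exponential in $D$.

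**Keywords:** contextual bandits, stage-wise constraints, safe exploration, eluder dimension, quasi-analyticity

## 1. Introduction

In a *contextual bandit*, an agent is shown a set of actions in each round, plays one of them, and observes a noisy reward. The mean reward is an unknown member of a known function class. Optimistic algorithms achieve $\sqrt T$ regret for linear classes (Abbasi-Yadkori et al., 2011), and more generally for classes with small entropy and small *eluder dimension* (Russo and Van Roy, 2013).

Many applications also attach a cost to each action, such as the toxicity of a dose, and require it to stay below a threshold in every round. Pacchiano, Ghavamzadeh and Bartlett (2025) study two versions of this *stage-wise* constraint. In the *in-expectation* version, only the average cost of a randomized policy is constrained. The agent can then try any action by mixing it with a known safe one, and they prove an eluder-dimension regret bound for nonlinear classes. In the *high probability* version, the action that is played must itself be feasible. They solve this version for linear costs and star-convex action sets. They also remark that their nonlinear results do not carry over to it, because a feasible action may be impossible to explore safely.

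The linear setting has two symmetries: an action can be scaled towards the safe action, and a rescaled model is again a model. We keep both and drop linearity. The cost along a ray may now rise above the threshold and fall back, so the agent must certify the far side of a gap using data from the near side. The eluder dimension seems ill suited to this task. It counts the surprises of an agent that observes each of them, whereas here nothing can be observed inside the gap. Our question is the following.

> Does the eluder dimension nevertheless decide whether the gap can be crossed?

The answer is yes, and it involves all scales at once. Suppose that the difference of two cost models is small near the safe action and rises steeply further out. Its rescaled copies place this rise at many different locations, and these locations form a long eluder sequence. So if the eluder dimension at scale $2^{-j}$ is $d_j$, the difference needs a distance of about $1/d_j$ to double from $2^{-j-1}$ to $2^{-j}$. When these distances have an infinite sum, a sufficiently small difference stays small across the gap.

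Section 2 defines the setting and Section 3 discusses earlier work. Section 4 gives the algorithm, its regret analysis, and a lower bound for general classes. Section 5 shows that convexity of the class moves the threshold by a factor of $\log(1/\varepsilon)$.

## 2. Problem Formulation

**Notation.** Actions are points of a Euclidean space, $[0,x]$ is the segment from $0$ to $x$, and $\|\cdot\|$ is the Euclidean norm. We place the safe action at the origin.

In round $t\in\{1,\dots,T\}$ the agent receives an action set $\mathcal A_t$, which may depend on the past. It plays $X_t\in\mathcal A_t$ and observes
$$R_t=\theta_*(X_t)+\xi^r_t,\qquad C_t=\mu_*(X_t)+\xi_t^c,$$
where $\theta_*\in\mathcal G_r$ and $\mu_*\in\mathcal G_c$ belong to known classes. Given a threshold $\tau$, an algorithm is *$\delta$-safe* if on every instance, with probability at least $1-\delta$,
$$\mu_*(X_t)\le\tau\qquad\text{for all }t\le T.$$

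**Definition 1 (eluder dimension).** A point $x$ is *$\varepsilon$-independent* of $x_1,\dots,x_n$ with respect to $\mathcal G$ if some difference $f$ of two members of $\mathcal G$ has $\sum_i f(x_i)^2\le\varepsilon^2$ and $|f(x)|>\varepsilon$. The eluder dimension $\dim(\mathcal G,\varepsilon)$ is the largest length of a sequence in which, for some common $\varepsilon'\ge\varepsilon$, each point is $\varepsilon'$-independent of the earlier ones.

**Assumption 2 (sub-Gaussian noise).** Given the past and $X_t$, both $\xi^r_t$ and $\xi^c_t$ are centered and $1$-sub-Gaussian.

**Assumption 3 (star-convex action sets).** Each $\mathcal A_t$ is a compact subset of a known set $\mathcal A$. Both $\mathcal A_t$ and $\mathcal A$ are star-convex around $0$.

**Assumption 4 (function classes).** The members of $\mathcal G_r$ are continuous maps $\mathcal A\to[0,1]$, and those of $\mathcal G_c$ are continuous maps $2\mathcal A\to[0,1]$. Both classes are totally bounded in the supremum norm. Their eluder dimensions $\dim_r(\varepsilon)$ and $\dim_c(\varepsilon)$ are finite for all $\varepsilon>0$.

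**Assumption 5 (safe action).** Every $\mu\in\mathcal G_c$ has $\mu(0)=c_0<\tau$. There is a known $\rho\in(0,1/2]$ such that every $\mu\in\mathcal G_c$ is at most $\tau$ on $\rho\mathcal A$. We write $L=\log_2(1/\rho)$.

**Assumption 6 (closure under scaling).** Let $\mathcal F=\{\mu-\mu':\mu,\mu'\in\mathcal G_c\}$. If $f\in\mathcal F$ and $\lambda\in[0,1]$, then $f(\lambda\,\cdot)\in\mathcal F$.

Defining the costs on $2\mathcal A$ keeps the actions away from the boundary of the model's domain. A Lipschitz bound supplies $\rho$. Assumption 6 holds whenever $\mathcal G_c$ is closed under scaling, possibly after subtracting a known function. Examples are generalized linear models, neural networks with norm-bounded weights, and classes defined by bounds on derivatives. We call a cost class *admissible* if it satisfies Assumptions 4 to 6.

**Definition 7 (profile).** A *profile* is a nondecreasing sequence $d=(d_j)_{j\ge1}$ of positive integers. A cost class *has profile $d$* if, for all $x\in\mathcal A$ and $j\geq 1$, its restriction to $[0,2x]$ has eluder dimension at most $d_j$ at scale $2^{-j}$.

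One may always take $d_j=\max\{1,\dim_c(2^{-j})\}$, but the dimension along a single ray can be much smaller.

An action has *margin* $h$ if $\mu_*(x)\le\tau-h$. For $0<h\le\tau-c_0$, we define the regret
$$\mathcal R_h(T)=\sum_{t=1}^T\Big(\max\{\theta_*(x):x\in\mathcal A_t,\ \mu_*(x)\le\tau-h\}-\theta_*(X_t)\Big).$$
The comparator need not be connected to the safe action through feasible actions.

**Definition 8 (safe learnability).** A cost class is *safely learnable* if the following holds for every reward class, every $\delta\in(0,1)$ and every $h\in(0,\tau-c_0]$. There are a $\delta$-safe algorithm, which may know $T$, and a bound $B(T)=o(T)$ such that on every instance $\mathcal R_h(T)\le B(T)$ with probability at least $1-\delta$.

Neither Assumption 6 nor the margin can simply be dropped (Remark 27). Our bounds also cover optimal actions on the boundary of the feasible set, under the condition in Definition 10.

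## 3. Related Work

High probability stage-wise constraints were studied for linear costs by Amani et al. (2019), Moradipari et al. (2019) and Pacchiano et al. (2025). Hutchinson et al. (2024) allow a known convex constraint on an unknown linear map. Dragazis and Pacchiano (2026) prove eluder-dimension bounds when the cost is a known increasing function of the dose times an unknown function of the context. In all of these models, a scaled-down feasible action remains feasible, so there is no gap to cross. Hu et al. (2025) treat general classes under the in-expectation constraint.

The closest general result is that of Sridharan and Yoo (2024), who consider arbitrary constraint classes with full information on the losses. Besides the eluder dimension, their bound contains a second complexity term that measures the conflict between low loss and safe exploration. They show that such a term is necessary, and control it for linear and generalized linear constraints. We show when the eluder dimension alone is enough.

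In Gaussian process optimization, Sui et al. (2015) compete with the best action in a safely reachable set, and Losalka and Scarlett (2023) use monotonicity to make every feasible action reachable. Certifying distant actions by sampling the initial safe set appears in Amani et al. (2021), under conditions on that set and the kernel. Hübotter et al. (2024) show that the uncertainty outside the sampled region decreases to an irreducible level. Our results bound this extrapolation error for classes with no kernel structure.

We borrow several tools. The inflated bonus in our algorithm follows Pacchiano et al. (2025), and the counting of large widths is due to Russo and Van Roy (2013). Determinant arguments connect the eluder dimension with information gain in Huang et al. (2021). Our series are analogues of the Denjoy–Carleman series (Carleman, 1926). The proof of Lemma 14 is modeled on the approach of Bang (1953) to that theorem (see Nazarov et al., 2004), and the proof of Lemma 20 on that of Beurling (1961). Those arguments start from bounds on derivatives or on trigonometric approximation, while ours start from the eluder dimension. The convolution in Appendix B.3 is classical (Hörmander, 1990, Section 1.3).

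### 3.1 A Summary of the Results

The table concerns admissible classes with a given profile. Its last column lists profiles whose worst-case start-up cost is $h^{-\exp(\Theta(D))}$, up to the usual complexity factors.

| Cost classes | All safely learnable iff | Always learnable | Not always learnable | Doubly exponential start-up |
|---|---|---|---|---|
| General | $\sum_j 1/d_j=\infty$ | $d_j\asymp j\log j$ | $d_j\asymp j\log^2 j$ | $d_j=Dj$ |
| Convex | $\sum_j j/d_j=\infty$ | $d_j\asymp j^2\log j$ | $d_j\asymp j^2\log^2 j$ | $d_j=Dj^2$ |

Every profile in the table is polylogarithmic in $1/\varepsilon$. Under the in-expectation constraint, eluder dimensions of these sizes affect only the logarithmic factors of the regret bound.

## 4. General Cost Classes

### 4.1 Algorithm

For $\bullet\in\{r,c\}$, let $\mathcal N_\bullet\subseteq\mathcal G_\bullet$ be a finite $\alpha_\bullet$-net in the supremum norm, and set
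$$\beta_\bullet=16\log(4|\mathcal N_\bullet|/\delta)+3\alpha_\bullet^2T .$$
We choose the nets to minimize $\beta_\bullet$ within a factor of two. Then $\beta_\bullet=o(T)$, and $\beta_\bullet=O(\log T)$ for Lipschitz parametric classes.

Let $\widehat\theta_t$ and $\widehat\mu_t$ be the least-squares estimates over the nets. The confidence sets are
$$\mathcal C_t^r=\Big\{\theta\in\mathcal G_r:\sum_{s<t}(\theta-\widehat\theta_t)^2(X_s)\le\beta_r\Big\},\qquad \mathcal C_t^c=\Big\{\mu\in\mathcal G_c:\sum_{s<t}(\mu-\widehat\mu_t)^2(X_s)\le\beta_c\Big\},$$
with widths $w_t^\bullet(x)=\sup_{g,g'\in\mathcal C^\bullet_t}(g(x)-g'(x))$. The following facts are standard, and we prove them in Appendix A.

**Lemma 9.** The event $\mathcal E=\{\theta_*\in\mathcal C^r_t,\ \mu_*\in\mathcal C_t^c\text{ for all }t\le T\}$ has probability at least $1-\delta$. For $\varepsilon\in(0,1]$, at most $5\beta_\bullet\dim_\bullet(\varepsilon)/\varepsilon^2$ rounds have $w_t^\bullet(X_t)>\varepsilon$. Moreover,
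$$\sum_{t=1}^T w_t^\bullet(X_t)\le W_\bullet:=\min\Big\{T,\ \inf_{0<\varepsilon\le1}\Big(\varepsilon T+\frac{5\beta_\bullet\dim_\bullet(\varepsilon)}{\varepsilon}\Big)\Big\}.$$

Note that $W_\bullet=o(T)$ and $W_\bullet=O\big(\sqrt{\beta_\bullet(1+\dim_\bullet(1/T))T}\big)$.

Given $\kappa\ge0$, define the pessimistic cost, the optimistic reward, and the certified action set by
$$\widetilde V^c_t(x)=\sup_{\mu\in\mathcal C_t^c}\mu(x),\qquad \widetilde V_t^r(x)=\sup_{\theta\in\mathcal C^r_t}\theta(x)+\kappa\, w_t^c(x),\qquad \widetilde{\mathcal A}_t=\{x\in\mathcal A_t:\widetilde V_t^c(x)\le\tau\}.$$
A totally bounded class of continuous functions is equicontinuous, so these functions are continuous. Hence $\widetilde{\mathcal A}_t$ is compact. It contains $\rho\mathcal A_t$ by Assumption 5.

> **Algorithm 1: Probing UCB**
>
> **Input:** bonus weight $\kappa\ge0$ and accuracy $\eta\in(0,1]$.
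>
> For $t=1,\dots,T$:
> 1. Observe $\mathcal A_t$ and form $\widetilde{\mathcal A}_t$.
> 2. If some $x\in\widetilde{\mathcal A}_t$ has $w^c_t(x)>\eta$, play it. We call this a *probing round*.
> 3. Otherwise, play a maximizer of $\widetilde V_t^r$ over $\widetilde{\mathcal A}_t$.

On $\mathcal E$ all certified actions are feasible, so the algorithm is $\delta$-safe for every input.

### 4.2 Regret Analysis

We compete with a larger set of actions than those with margin $h$.

**Definition 10 (accessible action).** An action $x\in\mathcal A_t$ is *$(h,\kappa)$-accessible* if there is a continuous path of feasible actions in $\mathcal A_t$, from some action with margin $h$ to $x$, on which every point $z$ satisfies
$$\theta_*(x)-\theta_*(z)\le\kappa\,(\tau-\mu_*(z)).$$
Let $v_t$ be the supremum of the rewards of these actions, and let $\mathcal R_{h,\kappa}(T)=\sum_t(v_t-\theta_*(X_t))$.

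Constant paths show that $\mathcal R_h\le\mathcal R_{h,\kappa}$. If the optimal feasible actions are accessible, then $\mathcal R_{h,\kappa}$ is the ordinary constrained regret.

For example, suppose that the cost is convex and the reward is concave on a segment in $\mathcal A_t$ from an action $y$ with margin $h$ to a feasible action $x$. Then $x$ is accessible with $\kappa=(1-\theta_*(y))/h$. For $y=0$ and $h=\tau-c_0$, this is the hardness ratio $(1-r_0)/(\tau-c_0)$ of Pacchiano et al. (2025), where $r_0=\theta_*(0)$.

**Definition 11 (resolution).** The accuracy $\eta$ *resolves* the margin $h$ if, for all $f\in\mathcal F$ and $x\in\mathcal A$,
$$|f|\le\eta\text{ on }[0,\rho x]\quad\Longrightarrow\quad|f(x)|\le h .$$

With $P$ denoting the set of probing rounds, we decompose the regret as
$$\mathcal R_{h,\kappa}(T)\le|P|+\underbrace{\sum_{t\notin P}\big(v_t-\widetilde V^r_t(X_t)\big)}_{\mathrm{(I)}}+\underbrace{\sum_{t\notin P}\big(\widetilde V^r_t(X_t)-\theta_*(X_t)\big)}_{\mathrm{(II)}}.$$

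**Bounding $|P|$ and (II).** On $\mathcal E$, each term of (II) is at most $w^r_t(X_t)+\kappa w_t^c(X_t)$. Lemma 9 therefore gives $\mathrm{(II)}\le W_r+\kappa W_c$. It also gives $|P|\le5\beta_c\dim_c(\eta)/\eta^2$.

**Bounding (I).** The next lemma shows that this term is nonpositive.

**Lemma 12 (optimism).** If $\eta$ resolves $h$, then on $\mathcal E$ we have $\widetilde V^r_t(X_t)\ge v_t$ for all $t\notin P$.

**Proof.** Let $x$ be accessible through a path starting at $y$. The segment $[0,\rho y]$ lies in $\widetilde{\mathcal A}_t$. Since $t\notin P$, every $\mu\in\mathcal C_t^c$ satisfies $|\mu-\mu_*|\le\eta$ on this segment. Hence $\mu(y)\le\mu_*(y)+h\le\tau$, and so $y\in\widetilde{\mathcal A}_t$.

If $x\in\widetilde{\mathcal A}_t$, then $\widetilde V_t^r(X_t)\ge\widetilde V^r_t(x)\ge\theta_*(x)$. Otherwise, by continuity, the path contains a point $z$ with $\widetilde V_t^c(z)=\tau$. This point is certified, and
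$$\widetilde V_t^r(X_t)\ge\theta_*(z)+\kappa w_t^c(z)\overset{\text{(a)}}{\ge}\theta_*(z)+\kappa(\tau-\mu_*(z))\overset{\text{(b)}}{\ge}\theta_*(x).$$
Here **(a)** uses $\mu_*\in\mathcal C_t^c$ and $\widetilde V_t^c(z)=\tau$, and **(b)** is accessibility. ∎

Combining these bounds proves the following.

**Proposition 13.** If $\eta$ resolves $h$, then with probability at least $1-\delta$, Algorithm 1 plays only feasible actions and
$$\mathcal R_{h,\kappa}(T)\le W_r+\kappa W_c+\frac{5\beta_c\dim_c(\eta)}{\eta^2}.\tag{1}$$

We call the last term the *start-up cost*. It depends on $T$ only through $\beta_c$.

**Extrapolation via the eluder dimension.** It remains to find an accuracy that resolves $h$. Fix $f\in\mathcal F$ and $x\in\mathcal A$, and parametrize the ray logarithmically:
$$g(u)=f(2^{1-u}x),\qquad u\ge0.\tag{2}$$
Then $g(1)=f(x)$, and the safe segment $[0,\rho x]$ corresponds to $u\ge1+L$. By Assumption 6, every shift $g(\cdot+s)$ with $s\ge0$ also comes from a member of $\mathcal F$.

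**Lemma 14.** Let an admissible class have profile $d$. If $\sum_{j=k}^J1/d_j\ge L$, then $\eta=2^{-J-1}/\sqrt{d_J}$ resolves $2^{-k}$.

**Proof.** We first show that for all $u\ge1$ and $j\ge1$,
$$\sum_{l=1}^{d_j}g(u+l/d_j)^2\le4^{-j}\quad\Longrightarrow\quad|g(u)|\le2^{-j}.\tag{3}$$
Suppose that (3) fails, and consider the points $u_i=1-i/d_j$ for $i=0,\dots,d_j$. The shift $g(\cdot+u-u_i)$ is allowed because $u\ge u_i$. It takes the value $g(u)$ at $u_i$, and the value $g(u+(i-l)/d_j)$ at each earlier point $u_l$. So each of these $d_j+1$ points is $2^{-j}$-independent of the earlier ones, which contradicts the profile.

Now assume that $|g|\le\eta$ on $[1+L,\infty)$. Put $b_{J+1}=1+L$ and $b_j=b_{j+1}-1/d_j$. We prove by downward induction on $j=J,\dots,k$ that
$$|g(u)|\le2^{-j}\qquad\text{for all }u\ge\max\{1,b_j\}.$$
Since $d$ is nondecreasing, any such $u$ satisfies $u+l/d_j\ge b_{\min\{j+l,\,J+1\}}$. Therefore
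$$\sum_{l=1}^{d_j}g(u+l/d_j)^2\overset{\text{(a)}}{\le}\sum_{l\ge1}4^{-j-l}+d_j\eta^2\le\frac{4^{-j}}3+\frac{4^{-J}}4\le4^{-j}.$$
Step **(a)** uses the induction hypothesis when $j+l\le J$, and the bound $\eta$ otherwise. Now (3) completes the induction. The assumption on the sum gives $b_k\le1$, so $|g(1)|\le2^{-k}$. ∎

Proposition 13 and Lemma 14 give the main bound of this section.

**Theorem 15 (regret bound for general classes).** Let an admissible class have profile $d$, and let $2^{-k}\le h\le\tau-c_0$. Suppose that
$$\sum_{j=k}^J\frac1{d_j}\ge L .$$
Then Algorithm 1 with $\eta=2^{-J-1}/\sqrt{d_J}$ is $\delta$-safe, and with probability at least $1-\delta$,
$$\mathcal R_{h,\kappa}(T)\le W_r+\kappa W_c+20\,\beta_c\dim_c(\eta)\,d_J\,4^{J}.$$

### 4.3 Lower Bound

The same partial sum, and the same factor $4^J$, appear in the lower bound. The hard instances are otherwise simple. We call a problem *basic* if:

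- $\mathcal A_t=\mathcal A=[0,1]$, and the reward $\theta_*(x)=x$ is known;
- $c_0=0$, $\tau=1/2$ and $\rho=1/8$;
- the noise is independent and standard Gaussian.

**Theorem 16.** Let $d$ be a profile and $1\le k\le J\le\infty$, with $k$ finite. Suppose that
$$\sum_{j=k}^J\frac1{d_j}\le2^{-10}\qquad\text{and}\qquad\frac j{d_j}\le2^{-10}\ \text{ for all }j\ge k.$$
Then there is a basic problem with an admissible cost class of profile $d$, and a cost in this class, with two properties. The optimal action has margin $h=2^{-k-5}$. Every $\frac14$-safe algorithm has $\mathcal R_h(T)\ge\frac34\min\{T,4^J\}$ with probability at least $5/8$.

**Proof.** See Appendix B.2. ∎

**Corollary 17 (first threshold).** All admissible cost classes with profile $d$ are safely learnable if and only if $\sum_j1/d_j=\infty$.

**Proof.** If the series diverges, Theorem 15 applies to every $h$ with a finite $J$, and its bound is $o(T)$. If the series converges, then $j/d_j\le2\sum_{j/2\le i\le j}1/d_i\to0$. So Theorem 16 applies with $J=\infty$ and a large $k$, and gives linear regret. ∎

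**Remark 18 (the price of high probability).** Take $d_j=Dj$, the growth rate of a $D$-dimensional linear class, and $\rho=1/8$. Theorem 15 applies with $J=\lceil ke^{3D}\rceil$. For $D\ge2^{10}$, Theorem 16 applies with $J=\lfloor k\exp(2^{-10}D-1)\rfloor$. Up to the complexity factors, the worst-case start-up cost is therefore $h^{-\exp(\Theta(D))}$.

The hard class has a single real parameter. Under the in-expectation constraint, the bound of Pacchiano et al. (2025) for this class, read with covering numbers in place of cardinalities, is $\widetilde O(\sqrt{DT})$.

## 5. Convex Cost Classes

We now assume that $\mathcal G_c$ is a convex set of functions. Its members need not be convex functions. The class $\mathcal F$ is then convex and symmetric, so we can use linear combinations of shifts.

### 5.1 Regret Analysis

The algorithm is unchanged, and we only need a better resolution bound. The first step shows that members of $\mathcal F$ satisfy many approximate linear relations along a ray. This is where the extra factor $j$ is gained.

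**Lemma 19.** Let a convex admissible class have profile $d$. Let $x\in\mathcal A$, $j\ge1$ and $f_0,\dots,f_{m-1}\in\mathcal F$. There is a subspace $E\subseteq\mathbb R^m$ of codimension at most $2d_j/j$ such that
$$\Big|\sum_ia_if_i(y)\Big|\le\sqrt{3m}\;2^{-j/2}\|a\|\qquad\text{for all }a\in E,\ y\in[0,2x].$$

**Proof.** Let $\Phi(y)=m^{-1/2}(f_0(y),\dots,f_{m-1}(y))$. By convexity and symmetry, $\langle a,\Phi(\cdot)\rangle\in\mathcal F$ whenever $\|a\|\le1$.

We select points $y_1,y_2,\dots$ on $[0,2x]$ and maintain the matrix $V=4^{-j}I+\sum_l\Phi(y_l)\Phi(y_l)^\top$. Suppose that $\Phi^\top V^{-1}\Phi$ exceeds $3$ somewhere on the segment. Since $\Phi$ is continuous and $\Phi(0)=0$, it equals exactly $3$ at some point $y$, which we select.

The vector $a=2^{-j}V^{-1}\Phi(y)/\sqrt3$ satisfies $a^\top Va=4^{-j}$. Hence
$$\|a\|\le1,\qquad\sum_l\langle a,\Phi(y_l)\rangle^2\le4^{-j},\qquad\langle a,\Phi(y)\rangle=\sqrt3\cdot2^{-j}.$$
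So $y$ is $2^{-j}$-independent of the earlier points, and the process stops after at most $d_j$ selections.

Each selection multiplies $\det V$ by $4$, so at the end $\det(4^jV)\le4^{d_j}$. All eigenvalues of $4^jV$ are at least $1$, and thus at most $2d_j/j$ of them exceed $2^j$. Let $E$ be spanned by the eigenvectors for the remaining eigenvalues. For $a\in E$, Cauchy–Schwarz and the stopping condition give $\langle a,\Phi(y)\rangle^2\le3\,a^\top Va\le3\cdot2^{-j}\|a\|^2$. ∎

The second step applies these relations to shifts of $g$. They force a generating polynomial of $g$ to be small on a third of a circle, and hence inside it.

**Lemma 20.** Let a convex admissible class have profile $d$, and let $g$ be as in (2). For an integer $n\ge1$, put $j=144n$ and $m=\lceil4d_j/j\rceil+j$, and assume that $10m^{3/2}\le2^n$. If $b\ge1$ and $|g|\le2^{-j}$ on $[b,\infty)$, then
$$|g|\le2^{-n}\quad\text{on }\big[b-\tfrac n{2m},\,\infty\big).$$

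**Proof.** Fix $\Delta\in(0,\frac1{2m}]$ and write $g_l=g(b-l\Delta)$ for integers $l<2m$. Then $|g_l|\le1$ for all $l$, and $|g_l|\le2^{-j}$ for $l\le0$. As $\Delta$ is arbitrary, it suffices to show that $|g_n|\le2^{-n}$.

Apply Lemma 19 to the shifts $g(\cdot+i\Delta)$ for $0\le i<m$. We obtain a subspace $E$ of dimension $q\ge m/2$ such that
$$\Big|\sum_ia_ig_{l-i}\Big|\le\sqrt{3m}\;2^{-j/2}\|a\|\qquad\text{for }a\in E,\ 0\le l<2m.\tag{4}$$

*Small products.* For $a\in E$, define
$$A(z)=\sum_{i=0}^{m-1}a_iz^i,\qquad F(z)=\sum_{l=0}^{2m-1}g_lz^l.$$
For $l<2m$, the $l$-th coefficient of $AF$ is the sum in (4) without the terms $i>l$. Those terms contribute at most $2^{-j}\sqrt m\|a\|$, so the coefficient has modulus at most $3\sqrt m\,2^{-j/2}\|a\|$. Each of the remaining $m-1$ coefficients has modulus at most $\sqrt m\|a\|$.

Let $\gamma=2^{-j/(4m)}\in[\frac12,1]$ and $\|a\|_\gamma^2=\sum_ia_i^2\gamma^{2i}$. On the circle $|z|=\gamma$,
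$$|A(z)F(z)|\overset{\text{(a)}}{\le}7m^{3/2}2^{-j/2}\|a\|\overset{\text{(b)}}{\le}7m^{3/2}2^{-j/4}\|a\|_\gamma.\tag{5}$$
Step **(a)** adds up the coefficient bounds, using $\gamma^{2m}=2^{-j/2}$ for degrees at least $2m$. Step **(b)** uses $\|a\|\le\gamma^{-m}\|a\|_\gamma$.

*Smallness on a third of the circle.* Let $A_1,\dots,A_q$ be the polynomials of a $\|\cdot\|_\gamma$-orthonormal basis of $E$, and put $Q=\sum_s|A_s|^2$. By Parseval's identity, $Q$ has mean $q$ on the circle. The same sum over an orthonormal basis of all of $\mathbb R^m$ equals $\sum_{i<m}|z/\gamma|^{2i}=m$, so $Q\le m$.

It follows that $Q\ge q/2$ on at least a fraction $(q/2)/(m-q/2)\ge1/3$ of the circle. Put $M=10m^{3/2}$. Squaring (5) and summing over the basis gives $|F|\le M2^{-j/4}$ on that set. On the whole circle, $|F|\le2m\le M$.

*Smallness inside.* The function $\log|F|$ is subharmonic, and the Poisson kernel of the circle is at least $1/3$ at points with $|z|=\gamma/2$. Hence $|F|\le M2^{-j/36}=M2^{-4n}$ at those points. Since $\gamma/2\ge1/4$, Cauchy's estimate gives
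$$|g_n|\le M2^{-4n}4^n\le2^{-n}.\qquad∎$$

Replacing $d_j$ by $\max\{d_j,j^2\}$ gives another valid profile, so we may assume that $d_j\ge j^2$.

**Theorem 21 (regret bound for convex classes).** Let a convex admissible class have a profile with $d_j\ge j^2$, and let $2^{-k}\le h\le\tau-c_0$. Suppose that
$$\sum_{j=k}^J\frac j{d_j}\ge2^{28}L .$$
Then $\eta=2^{-J}$ resolves $2^{-k}$. Algorithm 1 with this accuracy is $\delta$-safe, and with probability at least $1-\delta$,
$$\mathcal R_{h,\kappa}(T)\le W_r+\kappa W_c+5\,\beta_c\dim_c(2^{-J})\,4^J .$$

**Proof.** Let $j_i=144^ik$, and let $I$ be the largest index with $j_I\le J$. For $1\le i\le I$, define
$$m_i=\lceil4d_{j_i}/j_i\rceil+j_i\le\frac{6d_{j_i}}{j_i},\qquad s_i=\frac{j_{i-1}}{2m_i}\ge\frac{j_i^2}{1728\,d_{j_i}}.$$
The terms $j/d_j$ with $k\le j<j_1$ sum to at most $6$, because $j/d_j\le1/j$. Those with $j_i\le j<j_{i+1}$ sum to at most $144^2j_i^2/d_{j_i}$. Thus
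$$2^{28}L\le6+144^2\cdot1728\sum_{i=1}^Is_i,$$
and so $\sum_is_i\ge4L\ge L+3$.

Suppose that $|g|\le2^{-J}$ on $[1+L,\infty)$. For $i=I,\dots,1$, we weaken the bound on $|g|$ from $2^{-j_i}$ to $2^{-j_{i-1}}$. If $10m_i^{3/2}\le2^{j_{i-1}}$, Lemma 20 extends the half-line on which the bound holds by $s_i$. Otherwise we leave the half-line unchanged.

In the latter case $s_i\le3n2^{-2n/3}$ with $n=j_{i-1}$. At most one of these values of $n$ is below $144$, so the skipped lengths add up to less than $3$. The half-line therefore reaches $u=1$ at some stage, and there $|g(1)|\le2^{-k}$. The regret bound follows from Proposition 13. ∎

### 5.2 Lower Bound

**Theorem 22.** Let $d$ be a profile and $1\le k\le J\le\infty$, with $k$ finite. Suppose that
$$\sum_{j=k}^J\frac j{d_j}\le2^{-27}\qquad\text{and}\qquad\frac{j^2}{d_j}\le2^{-27}\ \text{ for all }j\ge k.$$
Then the conclusion of Theorem 16 holds with a convex cost class.

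**Proof.** See Appendix B.3. ∎

**Corollary 23 (second threshold).** All convex admissible cost classes with profile $d$ are safely learnable if and only if $\sum_jj/d_j=\infty$.

**Proof.** Suppose that the series diverges, and let $d'_j=\max\{d_j,j^2\}$. If $d'_j=d_j$ for all large $j$, then $\sum_jj/d_j'$ diverges. Otherwise $d_j'=j^2$ for infinitely many $j$. For each of them $\sum_{j/2\le i\le j}i/d_i'\ge1/4$, so $\sum_jj/d_j'$ diverges again. Theorem 21 then applies to every $h$.

If the series converges, then $j^2/d_j\le4\sum_{j/2\le i\le j}i/d_i\to0$. So Theorem 22 applies with $J=\infty$ and a large $k$. ∎

For $d_j=Dj^2$ and large $D$, the computation of Remark 18 again gives a start-up cost of $h^{-\exp(\Theta(D))}$.

### 5.3 Specializing to Smooth Costs

The following lemma, proved in Appendix A, converts bounds on derivatives into a profile.

**Lemma 24.** Let $\mathcal G$ be a class of smooth functions on $[0,2]$. Suppose that all differences $f$ of its members satisfy $\|f\|_\infty\le1$ and $\|f^{(p)}\|_\infty\le(Kp)^p$, for some integer $p\ge1$ and some $K\ge1$. Then $\dim(\mathcal G,2^{-2p})\le2^{21}Kp^2$.

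**Remark 25 (relation to quasi-analyticity).** Consider the costs with $\|\mu^{(p)}\|_\infty\le M_p$ for all $p\geq 1$, where $M_p^{1/p}$ is nondecreasing. Lemma 24 gives the profile $d_j=O(j^2+jM_j^{1/j})$. By the argument in Corollary 23, its series diverges whenever $\sum_pM_p^{-1/p}=\infty$, which is Carleman's condition.

Theorem 21 also applies where no derivative exists. Take the functions
$$x\mapsto c_0+x\,\mathrm{Re}\sum_{n\ge1}a_ne^{\mathrm i4^n\log x},\qquad |a_n|\le c\,2^{-n},$$
with $0<c_0<\min\{\tau,1\}$ and $c$ small. This class is convex, is closed under scaling, and contains nowhere differentiable functions of Weierstrass type. Truncating after $O(j)$ terms and using the determinant argument of Lemma 24 gives $d_j=O(j^2)$. The class is therefore safely learnable.

## 6. Conclusions

For cost classes that are closed under scaling, the eluder dimension controls extrapolation as well as exploration. It guarantees safe learning under a high probability constraint exactly when $\sum_j1/d_j$ diverges, and for convex classes exactly when $\sum_jj/d_j$ diverges. Partial sums of the same series govern the start-up cost.

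These thresholds are sharp over all classes with a given profile. An individual class with a convergent series may still be learnable for other reasons. The constants in our upper and lower bounds differ, so we determine the start-up cost only up to constant factors in the partial sums. We have not addressed the computational cost of Algorithm 1.

## Appendix A. Proofs of Sections 4 and 5

**Proof of Lemma 9.** Fix one of the two classes, with true function $g_*$, and drop the subscript. Let $\Lambda=\log(4|\mathcal N|/\delta)$. For $g\in\mathcal N$, put
$$S_t(g)=\sum_{s<t}\xi_s\,(g-g_*)(X_s),\qquad U_t(g)=\sum_{s<t}(g-g_*)^2(X_s).$$
The processes $\exp(\pm S_t/2-U_t/8)$ are supermartingales. By Ville's inequality, with probability at least $1-\delta/2$ we have $|S_t(g)|\le U_t(g)/4+2\Lambda$ for all $t$ and all $g\in\mathcal N$.

The squared loss of $g$ exceeds that of $g_*$ by $U_t-2S_t$. On the event above, this excess lies between $U_t/2-4\Lambda$ and $3U_t/2+4\Lambda$. Comparing the least-squares estimate $\widehat g_t$ with the net point closest to $g_*$ gives $U_t(\widehat g_t)\le3\alpha^2T+16\Lambda=\beta$. A union bound over the two classes proves the first claim.

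Next, process the rounds with $w_t(X_t)>\varepsilon$ in order. Put $X_t$ in the first of a sequence of initially empty lists of which it is $\varepsilon$-independent. Some difference $f$ of two members of $\mathcal C_t$ has $f(X_t)>\varepsilon$ and $\sum_{s<t}f(X_s)^2\le4\beta$. Each list that rejects $X_t$ contributes more than $\varepsilon^2$ to this sum. So at most $4\beta/\varepsilon^2+1\le5\beta/\varepsilon^2$ lists are used, and each has at most $\dim(\varepsilon)$ elements.

Finally,
$$\sum_tw_t(X_t)\le\varepsilon T+\int_\varepsilon^1\big|\{t:w_t(X_t)>s\}\big|\,ds\le\varepsilon T+\frac{5\beta\dim(\varepsilon)}\varepsilon,$$
and the sum is also at most $T$. ∎

**Proof of Lemma 24.** Let $2^{-2p}\le\varepsilon<1$. Cut $[0,2]$ into at most $2^{11}K$ intervals of length at most $2^{-8}/(eK)$. On each interval, Taylor's theorem approximates every difference within $\zeta=2^{-8p}$ by a polynomial of degree less than $p$.

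This polynomial is bounded by $2$ on the interval. It can therefore be written as $\langle a,\Phi(\cdot)\rangle$ with $\|a\|^2\le8$, where $\Phi$ lists the first $p$ Chebyshev polynomials of the interval and $\|\Phi\|^2\le p$.

Suppose that one interval contains $n=2^{10}p^2$ points $x_1,\dots,x_n$, each $\varepsilon$-independent of the earlier ones. Note that $\sqrt n\,\zeta\le\varepsilon/2$. Let $V_i=\varepsilon^2I+\sum_{l<i}\Phi(x_l)\Phi(x_l)^\top$. The polynomial approximating the $i$-th witness satisfies
$$|\langle a,\Phi(x_i)\rangle|\ge\varepsilon/2,\qquad a^\top V_ia\le8\varepsilon^2+(3\varepsilon/2)^2\le11\varepsilon^2 .$$
By Cauchy–Schwarz, $\Phi(x_i)^\top V_i^{-1}\Phi(x_i)\ge1/44$. Consequently,
$$2^{32p^2}\le(45/44)^n\le\det(V_{n+1}/\varepsilon^2)\le(1+n/\varepsilon^2)^p\le2^{17p^2},$$
a contradiction. Summing over the intervals proves the lemma. ∎

## Appendix B. Lower Bounds

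### B.1 A Two-Point Argument

For $h\in[0,1/4]$, let $\mu_0$ be the piecewise linear function on $[0,2]$ through the points
$$(0,0),\quad(\tfrac14,\tfrac12),\quad(\tfrac12,\tfrac34),\quad(\tfrac34,\tfrac12),\quad(1,\tfrac12-h),\quad(2,\tfrac12-h).$$
In the basic problem with cost $\mu_0$, the interval $(\frac14,\frac34)$ is infeasible. The optimal action is $x=1$, and it has margin $h$.

Our cost classes have the form $\mu_0+\mathcal H$, where $\mathcal H$ consists of continuous maps $[0,2]\to[0,\frac14]$ that vanish at $0$. Such a class takes values in $[0,1]$ and satisfies Assumption 5 with $\rho=1/8$. It satisfies Assumption 6 if $\mathcal H$ is closed under scaling.

**Lemma 26.** Suppose that $\mathcal H$ contains $0$ and a function $\phi$ with
$$\phi\le2^{-J-2}\text{ on }[0,\tfrac14],\qquad\phi>h\text{ on }[\tfrac34,1].\tag{6}$$
Then under $\mu_0$, every $\frac14$-safe algorithm has $\sum_t(1-X_t)\ge\frac34\min\{T,4^J\}$ with probability at least $5/8$.

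**Proof.** Let $n=\min\{T,4^J\}$, and let $\mathcal B$ be the event that $X_1,\dots,X_n\le1/4$. Under $\mu_1=\mu_0+\phi$, every action above $1/4$ is infeasible. Safety thus gives $\mathbb P_1(\mathcal B)\ge3/4$.

Stop the interaction after $n$ rounds, or as soon as an action above $1/4$ is chosen and before its feedback is seen. The stopped history determines $\mathcal B$. By the chain rule, the KL divergence between its laws under $\mu_0$ and $\mu_1$ is at most $n(2^{-J-2})^2/2\le1/32$. Pinsker's inequality gives $\mathbb P_0(\mathcal B)\ge3/4-1/8$.

On $\mathcal B$, each of the first $n$ terms $1-X_t$ is at least $3/4$. All later terms are nonnegative. ∎

**Remark 27.** Taking $\mathcal H=\{0,\phi\}$ with $J=\infty$ shows that without Assumption 6, even a class of eluder dimension one can be unlearnable. Taking $h=0$ and $\mathcal H=\{x\mapsto ax:0\le a\le1/8\}$, with $\phi(x)=2^{-J}x$ for large $J$, shows that without a margin the worst-case regret can be linear.

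### B.2 Proof of Theorem 16

**Construction.** For $k\le j\le J$, put $\ell_j=256/d_j$ and $y_j=\frac14+\sum_{i=j}^J\ell_i$. Put $y_{J+1}=\frac14$ if $J$ is finite. The hypothesis gives $y_k\le1/2$.

Define a nondecreasing staircase on $[0,2]$ by
$$\varphi(y)=\begin{cases}2^{-J-3}&y\le1/4,\\ 2^{-j-2}&y_{j+1}<y\le y_j,\\ 2^{-k-2}&y>y_k,\end{cases}$$
where $2^{-\infty}=0$. Let
$$\phi(x)=\int_0^x\varphi(y)\,dy,\qquad\mathcal H=\{\phi(\lambda\,\cdot):0\le\lambda\le1\}.$$
Then $0\le\phi\le2^{-k-1}$, and (6) holds with $h=2^{-k-5}$. The class $\mathcal H$ is closed under scaling. It is uniformly Lipschitz, and hence totally bounded. By Lemma 26, it remains to verify the profile.

For $j<k$, no difference exceeds $2^{-j}$, so the eluder dimension is zero. Fix $j\ge k$ and $\varepsilon\ge2^{-j}$, and write $\ell=\ell_{\min\{j,J\}}$.

**The staircase grows slowly.** We claim that
$$\varphi(y')\le2\varphi(y)+2^{-j-2}\qquad\text{whenever }y\le y'\le y+\ell.\tag{7}$$
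This is clear if $y'\le1/4$ or $\varphi(y')\le2^{-j-2}$. Otherwise $\varphi(y')=2^{-i-2}$ with $i<j$ and $i\le J$, and $y'>y_{i+1}$. If $i=J$, then $\varphi\ge2^{-i-3}$ everywhere. If $i<J$, then $\ell\le\ell_{i+1}$, so $y>y_{i+2}$ and again $\varphi(y)\ge2^{-i-3}$. This proves (7).

**Counting independent points.** Up to sign, each difference of two members of $\mathcal H$ has the form
$$\psi(x)=x\int_{\lambda'}^{\lambda}\varphi(vx)\,dv,\qquad 0\le\lambda'\le\lambda\le1.$$
It is nonnegative, nondecreasing and at most $x$. So all points of an $\varepsilon$-independent sequence lie in $(2^{-j},2]$. Cut this interval at the powers of two and at the multiples of $\ell$. This gives at most $j+1+2/\ell$ cells.

If $x\le x'$ lie in one cell, then $x'\le\min\{2x,2\}$ and $x'-x\le\ell$. By (7), $\psi(x')\le4\psi(x)+\varepsilon/2$. Together with monotonicity, this shows that if $\psi$ exceeds $\varepsilon$ at one point of a cell, it exceeds $\varepsilon/8$ on the whole cell.

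An $\varepsilon$-independent sequence therefore has at most $64$ points in each cell. Its length is at most
$$64\,(j+1+2/\ell)\le128j+d_j/2\le d_j.\qquad∎$$

### B.3 Proof of Theorem 22

**The class.** For $i\ge0$, put $p_i=2^ik$ and $K_i=2^{-21}d_{p_i}/p_i^2$, so that $K_i\ge64$. Let $\mathcal H$ be the set of smooth functions $f$ on $[0,2]$ with
$$f(0)=0,\qquad0\le f\le2^{-k-1},\qquad\|f^{(p_i)}\|_\infty\le\tfrac12(K_ip_i)^{p_i}\ \text{ for all }i.$$
This class is convex and closed under scaling. The bounds on $f$ and $f^{(p_0)}$ give a uniform bound on $f'$, so it is totally bounded.

Its eluder dimension at scale $2^{-j}$ is zero for $j<k$. For $p_i\le j<2p_i$, Lemma 24 bounds it by $2^{21}K_ip_i^2=d_{p_i}\le d_j$. So the class has profile $d$, and it remains to find $\phi\in\mathcal H$ satisfying (6).

**The function.** For $i\ge1$ we have $p_i^2/d_{p_i}\le4\sum_{p_{i-1}<j\le p_i}j/d_j$. The two hypotheses thus give
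$$\sum_{i:\,p_i\le J}\frac1{K_i}\le2^{21}\cdot5\cdot2^{-27}\le\frac18.\tag{8}$$
Let $G$ be the distribution function of
$$Y=\frac12+\sum_{i:\,p_i\le J}\ \sum_{l=1}^{p_i}\frac{U_{i,l}}{K_ip_i}+\frac Z{16\sqrt J}.$$
Here the $U_{i,l}$ are uniform on $[-1,1]$, $Z$ is standard Gaussian, and all are independent. The last term is omitted if $J=\infty$. In both cases $G$ is smooth. Set $\phi=2^{-k-2}(G-G(0))$.

**Derivatives.** Differentiating a convolution with the uniform density on $[-b,b]$ produces a difference quotient, which multiplies the supremum norm by at most $1/b$. For $p_i\le J$, we assign one derivative to each of the $p_i$ variables in group $i$. This gives $\|G^{(p_i)}\|_\infty\le(K_ip_i)^{p_i}$.

For $p=p_i>J$, we differentiate the Gaussian factor. The $p$-th derivative of the standard Gaussian density has $L^1$ norm at most $\sqrt{p!}$, because the $p$-th Hermite polynomial has second moment $p!$. Hence
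$$\|G^{(p)}\|_\infty\le\sqrt{p!}\,(16\sqrt J)^p\le(16p)^p\le(K_ip)^p .$$
Thus $\phi\in\mathcal H$.

**Tails.** By (8), the uniform variables contribute at most $1/8$ to $|Y-\frac12|$. So both $G(1/4)$ and $1-G(3/4)$ are at most $\mathbb P(Z\ge2\sqrt J)\le4^{-J}$. It follows that $\phi\le2^{-J-2}$ on $[0,\frac14]$ and $\phi\ge2^{-k-3}>h$ on $[\frac34,1]$. Lemma 26 completes the proof. ∎
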